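\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{algorithm}{Algorithm}[section]
\newtheorem{assumption}{Assumption}[section]
\newcommand{\mF}{\mathcal{F}}
\newcommand{\mT}{\mathcal{T}}
\newcommand{\St}{\mathcal{S}_{n,p}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\Fr}{\mathsf{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\tm}{\tau_{\min}}
\newcommand{\LBB}{\mathrm{LBB}}
\newcommand{\SBB}{\mathrm{SBB}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{Exact-Arithmetic Convergence and a Sharp Rate for an Adaptive Feasible Barzilai-Borwein Method on the Stiefel Manifold}
\author{Claude}
\date{Autonomous unpublished manuscript}
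\maketitle

\begin{abstract}
Jiang and Dai proved that the gradient norms generated by their adaptive feasible Barzilai-Borwein-like method have lower limit zero. Their proof relies on finite machine precision. We show that the conclusion fails in exact arithmetic, even for a polynomial objective, and we modify the line search to remove this defect. Under the same smoothness assumption, the whole gradient sequence then tends to zero with an explicit complexity bound. Under the {\L}ojasiewicz inequality the iterates converge. For twice continuously differentiable objectives and suitable parameters, only finitely many trial steps are rejected. Finally, we study the alternating Barzilai-Borwein stepsize used by Jiang and Dai, at limits that need not be isolated. For every condition number $\kappa>1$, its convergence factor is strictly below $(\kappa-1)/(\kappa+1)$, the sharp factor of the long and of the short stepsize. For large $\kappa$, its worst-case factor is exactly $(\kappa-1)/\sqrt{\kappa^2+6\kappa+1}$. Thus, as $\kappa\to\infty$, alternation halves the worst-case number of iterations per digit.
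\end{abstract}

\section{Introduction}
We study feasible gradient methods for the problem
\begin{equation}\label{prob}
\min_{X\in\mathbb{R}^{n\times p}}\ \mF(X)\quad\text{s.t.}\quad X^{\T}X=I_p,
\end{equation}
whose feasible set is the Stiefel manifold $\St$. Eigenvalue computations and electronic structure calculations lead to problems of this form \cite{JD,WY}. In these applications $\mF$ is often invariant under rotations of the columns of $X$, so the minimizers are not isolated.

A common approach to \eqref{prob} combines a feasible curve, a Barzilai-Borwein (BB) stepsize \cite{BB} and a nonmonotone line search. The adaptive feasible BB-like (AFBB) method of Jiang and Dai \cite{JD} uses the adaptive line search of Dai and Fletcher \cite{DF}, and its implementation alternates the long and the short BB stepsize. The main theorem of \cite{JD} asserts that a subsequence of the gradients tends to zero. As its authors point out, it holds in a numerical sense: the proof assumes that any improvement of the best function value is at least the machine precision.

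More is known for other line searches. Boumal, Absil and Cartis \cite{BAC} proved an $O(\epsilon^{-2})$ complexity bound for monotone methods on manifolds. For the maximum rule \cite{GLL} and the averaging rule \cite{ZH}, there are convergence results on manifolds \cite{IP,KL}, and Qian {\it et al.} \cite{Q1,Q2} studied convergence of the iterates under the Kurdyka-{\L}ojasiewicz property. These results do not cover the rule of \cite{DF}, whose reference value can be arbitrarily old. Dai and Liao \cite{DL} observed that a nonmonotone line search with enough memory accepts the BB step near a minimizer with positive definite Hessian. Mannel \cite{Ma} gave safeguards that become inactive near a point of strong convexity.

The rate of the BB method has mainly been studied for strongly convex quadratics with condition number $\kappa$. After the convergence results of \cite{Ra,DL}, Li and Sun \cite{LS} obtained the factor $1-1/\kappa$. Yang and Yuan \cite{YY} recently proved that the sharp factor is
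\[
c_1(\kappa)=\frac{\kappa-1}{\kappa+1}=1-\frac2\kappa+O(\kappa^{-2})
\]
when either the long or the short stepsize is used throughout. Their result extends to nondegenerate minimizers of nonquadratic functions. For rules that switch between the two stepsizes, $R$-linear convergence is known \cite{AK}, and the best factor that we know of in the literature is $1-1/\kappa$ \cite{LH}.

Our first result is that the numerical proviso in \cite{JD} cannot be dropped. In exact arithmetic, the AFBB method can approach a nonstationary cycle from an open set of initial data (Proposition~\ref{prop:fail}). Some change to the method is therefore necessary.

Secondly, we change the update of the reference value and the stepsize safeguard. Under the smoothness assumption of \cite{JD}, we prove that the whole gradient sequence tends to zero and bound the number of iterations. Under the {\L}ojasiewicz inequality, we prove that the iterates converge (Theorem~\ref{thm:global}). For $C^2$ objectives and suitable parameters, backtracking occurs only finitely often, with no convexity or nondegeneracy assumption (Theorem~\ref{thm:finite}).

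Thirdly, we prove that the alternating stepsize always has a factor below $c_1(\kappa)$ when $\kappa>1$. For $\kappa\ge10^9$, its exact worst-case factor is
\[
c_2(\kappa)=\frac{\kappa-1}{\sqrt{\kappa^2+6\kappa+1}}=1-\frac4\kappa+O(\kappa^{-2})
\]
(Theorem~\ref{thm:rate}). This is the factor of the two-step Chebyshev iteration \cite{Yo}, which requires the extreme eigenvalues as input. The Hessian at the limit may be singular. As far as we know, the result is new even for unconstrained quadratics. The threshold $10^9$ has not been optimized, and we do not determine the exact factor below it.

We recall the AFBB method in \S2 and present the counterexample in \S3. The modified method and its global convergence are the subject of \S4, and its rate is derived in \S5. Two longer proofs are placed in the appendices.

{\it Notation:} The tangent space of $\St$ at $X$ is $\mT_X$, and $G$ is the Euclidean gradient of $\mF$ at $X$. We write $\mF_k=\mF(X_k)$. For a self-adjoint operator $H$, $P_\lambda$ is the orthogonal projector onto the eigenspace of $\lambda$. The letter $C$ denotes positive constants that may change from line to line.

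\section{Preliminaries}
\subsection{The AFBB method}
Fix $\rho>0$. The search direction and the feasible curve of \cite{JD} are
\begin{gather*}
D(X)=G-X\big(2\rho G^{\T}X+(1-2\rho)X^{\T}G\big),\qquad W=-(I_n-XX^{\T})D(X),\\
Y(\tau;X)=(2X+\tau W)\Big(I_p+\frac{\tau^2}{4}W^{\T}W+\frac\tau2X^{\T}D(X)\Big)^{-1}-X .
\end{gather*}
By \cite[\S3]{JD}, the inverse exists, $Y(\tau;X)\in\St$ and $Y'(0;X)=-D(X)$. This remains true when $D(X)$ is replaced by any tangent vector. Since $D(X)=(I_n-XX^{\T})G+2\rho X(X^{\T}G-G^{\T}X)$, the field $D$ is the Riemannian gradient of $\mF$ for the inner product
\[
\ip{A}{B}_X=\operatorname{tr}\Big(A^{\T}\big(I_n+(\tfrac1{4\rho}-1)XX^{\T}\big)B\Big).
\]
We denote its norm by $|\cdot|$ and omit the base point. These norms are uniformly equivalent to the Frobenius norm, and equal to it for the default value $\rho=1/4$ of \cite{JD}. A point $X$ is stationary if $D(X)=0$.

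Put $D_k=D(X_k)$, $S_k=X_{k+1}-X_k$ and $Z_k=D_{k+1}-D_k$. The two BB stepsizes are
\[
\tau_{k+1}^{\LBB}=\frac{|S_k|^2}{|\ip{S_k}{Z_k}|},\qquad \tau_{k+1}^{\SBB}=\frac{|\ip{S_k}{Z_k}|}{|Z_k|^2},
\]
with the value $+\infty$ if a denominator vanishes. We take the inner product at $X_{k+1}$, whereas \cite{JD} takes the Frobenius product for all $\rho$. The alternating (ABB) stepsize is $\tau_k^{\SBB}$ for odd $k$ and $\tau_k^{\LBB}$ for even $k$.

The AFBB method replaces a BB stepsize $\tau_k^{(0)}$ by
\begin{equation}\label{oldsafe}
\tau_k^{(1)}=\max\big\{\epsilon_{\min}/\|D_k\|_{\Fr},\ \min\{\tau_k^{(0)},\epsilon_{\max}/\|D_k\|_{\Fr},\Delta\}\big\}.
\end{equation}
It sets $X_{k+1}=Y(\tau_k;X_k)$, where $\tau_k$ is the first of $\tau_k^{(1)},\sigma\tau_k^{(1)},\sigma^2\tau_k^{(1)},\dots$ that satisfies
\begin{equation}\label{armijo}
\mF(Y(\tau_k;X_k))\le\mF_r-\delta\tau_k|D_k|^2 .
\end{equation}
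The reference value $\mF_r$ starts at $+\infty$. It is changed, to a maximum of recent function values, only after $L$ consecutive iterations without a new best value. Theorem~4.1 of \cite{JD} states that, in the numerical sense, either the method terminates or $\liminf_k|D_k|=0$. It assumes that the gradient of $\mF$ is Lipschitz continuous on $\St$. We make the same assumption throughout.

\subsection{Basic estimates}
The following bounds are standard for retractions on compact manifolds; see \cite{BAC}.

\begin{lemma}\label{lem:basic}
There is $K>0$ such that, for all $X\in\St$ and $\tau\ge0$,
\begin{equation}\label{taylor}
\big|\mF(Y(\tau;X))-\mF(X)+\tau|D(X)|^2\big|\le\tfrac K2\tau^2|D(X)|^2 .
\end{equation}
Moreover, $\|Y(\tau;X)-X\|_{\Fr}\le C\tau|D(X)|$, and for each $\Delta>0$ there is $\Gamma\ge1$ such that $|D(Y(\tau;X))|\le\Gamma|D(X)|$ whenever $\tau\le\Delta$.
\end{lemma}
\begin{proof}
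We have $Y(\tau;X)=\mathcal R(X,E)$, where $E=\tau D(X)$ and $\mathcal R$ is smooth on the tangent bundle. If $|E|\le1$, the curve $t\mapsto\mathcal R(X,tE)$ has speed $O(|E|)$ and acceleration $O(|E|^2)$ on $[0,1]$. Hence the derivative of $\mF$ along it has Lipschitz constant $O(|E|^2)$, and the first two bounds follow. If $|E|>1$, they follow from the boundedness of $\St$, $\mF$ and $D$. The last bound holds because $D$ is Lipschitz continuous.
\end{proof}

When $\mF$ is $C^2$, we enlarge $K$ so that it also bounds the norm of the Riemannian Hessian at all stationary points.

\section{Failure of the AFBB method in exact arithmetic}
If every iteration improves the best value, then $\mF_r$ stays at $+\infty$ and \eqref{armijo} imposes no condition. The next proposition shows that this can go on forever away from the stationary points. Cycles of the BB method without a line search are known \cite{BDH}. The new feature here is that the cycle is approached with strictly decreasing function values. The proof is in Appendix~\ref{app:fail}.

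\begin{proposition}\label{prop:fail}
Let $n=2$ and $p=1$. Consider the AFBB method of \cite{JD} in exact arithmetic, with the ABB stepsize and the default values $\epsilon_{\min}=10^{-8}$, $\epsilon_{\max}=10^8$, $\Delta=10^{10}$. There are a polynomial $\mF$ and a nonempty open set of pairs $(X_0,\tau_0^{(1)})$ such that, for all $L,\rho,\sigma,\delta$, the sequence $\{\mF_k\}$ is strictly decreasing and $\inf_k\|D_k\|_{\Fr}>1/3$.
\end{proposition}

\section{A modified AFBB method and global convergence}
\subsection{The modified method}
We divide the iterations into stages. A stage succeeds when it achieves a sufficient decrease from its own starting point. Tests of this kind come from the watchdog technique \cite{CPLP}, which Grippo and Sciandrone \cite{GS} applied to the BB method. Unlike a watchdog method, ours never returns to an earlier iterate.

The maximal length of a stage is given by a nonincreasing function
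\[
L:(0,\infty)\to\{1,2,\dots\},\qquad L(d)=o(\log(1/d))\quad\text{as }d\downarrow0 .
\]
One may take a constant, as in \cite{JD}, or $L(d)=3+\lfloor\log\log(e+1/d)\rfloor$. We also replace the lower bound in \eqref{oldsafe} by a constant, since that bound overrides the BB stepsize once $\|D_k\|_{\Fr}<\epsilon_{\min}/\Delta$.

\begin{algorithm}[Modified AFBB method]\label{alg}\leavevmode
\begin{description}
\item[Step 0] Choose $X_0\in\St$, $\tau_0^{(0)},\rho>0$, $\sigma,\delta\in(0,1)$ and $0<\tm\le\Delta$. Put $\mF_r:=+\infty$ and $k:=\bar k:=0$.
\item[Step 1] Terminate if $D_k=0$.
\item[Step 2] Put $\tau_k^{(1)}:=\max\{\tm,\min\{\tau_k^{(0)},\Delta\}\}$. Let $\tau_k$ be the first of $\tau_k^{(1)},\sigma\tau_k^{(1)},\dots$ that satisfies \eqref{armijo}, and put $X_{k+1}:=Y(\tau_k;X_k)$.
\item[Step 3] (Success.) If $\mF_{k+1}\le\mF_{\bar k}-\delta\tm|D_{\bar k}|^2$, put $\mF_r:=\mF_r-\frac12(\mF_{\bar k}-\mF_{k+1})$ and then $\bar k:=k+1$.\\
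(Failure.) Otherwise, if $k+1-\bar k=L(|D_{\bar k}|)$, put $\mF_r:=\max_{\bar k<j\le k+1}\mF_j$ and then $\bar k:=k+1$.
\item[Step 4] Choose a trial stepsize $\tau_{k+1}^{(0)}\in[0,\infty]$, increase $k$ by one and return to Step 1.
\end{description}
\end{algorithm}

The inequality $\mF_r\ge\mF_k$ holds at the start of every iteration. By \eqref{taylor}, every $\tau\le2(1-\delta)/K$ is therefore accepted, and
\begin{equation}\label{taulow}
\underline\tau:=\min\{\tm,\,2\sigma(1-\delta)/K\}\le\tau_k\le\Delta .
\end{equation}
In particular, the number of function evaluations per iteration is bounded. From now on all arithmetic is exact, and asymptotic statements refer to runs that do not terminate.

\subsection{Convergence of the modified method}
Recall that $\mF$ satisfies the {\L}ojasiewicz inequality at a stationary point $X_*$ if, for some $\theta\in[1/2,1)$,
\begin{equation}\label{loj}
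|\mF(X)-\mF(X_*)|^\theta\le C|D(X)|\quad\text{for all }X\in\St\text{ near }X_* .
\end{equation}
This holds at every stationary point of a real analytic function \cite{Lo}.

\begin{theorem}\label{thm:global}
Let $\{X_k\}$ be generated by Algorithm~\ref{alg} with arbitrary trial stepsizes.
\begin{enumerate}
\item[(i)] We have $\lim_{k\to\infty}|D_k|=0$. For each $\epsilon>0$, the first index with $|D_k|\le\epsilon$ is at most
\[
L(\epsilon)\Big(2+\frac{4(\max_{\St}\mF-\min_{\St}\mF)}{\delta\underline\tau\,\epsilon^2}\Big).
\]
\item[(ii)] If \eqref{loj} holds at every stationary point, then $\sum_k|D_k|<\infty$ and $\sum_k\|X_{k+1}-X_k\|_{\Fr}<\infty$. Hence $\{X_k\}$ converges to a stationary point.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $k_0<k_1<\cdots$ be the values taken by $\bar k$. Stage $i$ consists of the iterations $k_i\le k<k_{i+1}$. Denote its reference value by $R_i$, and put
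\[
f_i=\mF_{k_i},\qquad d_i=|D_{k_i}|,\qquad \ell_i=\sum_{k_i\le k<k_{i+1}}|D_k| .
\]
If the stage succeeds, put $m_i=d_i$. If it fails, choose an iteration $j$ in it with $\mF_{j+1}=R_{i+1}$ and put $m_i=|D_j|$.

(i) Let $\gamma=\delta\underline\tau/2$, and let $i_0\le\infty$ be the first failed stage. By Step 3 and \eqref{armijo},
\begin{equation}\label{decrease}
f_i-f_{i+1}\ge\gamma m_i^2\quad\text{if stage $i$ succeeds},\qquad R_i-R_{i+1}\ge\gamma m_i^2\quad\text{if }i>i_0 .
\end{equation}
For $i>i_0$ we have $\min\mF\le R_i\le\max\mF$. Summing the first inequality over $i<i_0$ and the second over $i>i_0$ gives
\begin{equation}\label{sum}
\sum_{i\ne i_0}m_i^2\le 2(\max\mF-\min\mF)/\gamma .
\end{equation}
Suppose that $|D_k|>\epsilon$ for all $k<N$. Each stage that starts before $N$ has at most $L(\epsilon)$ iterations. All of these stages, except possibly the last one and stage $i_0$, contribute more than $\epsilon^2$ to \eqref{sum}. This proves the complexity bound.

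For each $\eta\in(0,1)$, the growth condition on $L$ gives $L(t)\Gamma^{L(t)}\le C_\eta t^{-\eta}$ for $0<t\le\max|D|$. With $t=\min\{d_i,m_i\}$, Lemma~\ref{lem:basic} and the monotonicity of $L$ yield
\[
d_{i+1}\le\Gamma^{L(d_i)}t\le C_\eta m_i^{1-\eta},\qquad
\ell_{i+1}\le L(d_{i+1})\Gamma^{L(d_{i+1})}d_{i+1}\le C_\eta d_{i+1}^{1-\eta}.
\]
Consequently,
\begin{equation}\label{length}
\ell_{i+1}\le C_\beta\, m_i^{\beta}\quad\text{for every }\beta\in(0,1).
\end{equation}
Since $m_i\to0$ by \eqref{sum}, we obtain $D_k\to0$.

(ii) The stationary set is compact, so finitely many neighborhoods from \eqref{loj} cover it, and one exponent $\theta$ serves for all of them. In particular, there are finitely many stationary values. Since $D_k\to0$ and $\mF_{k+1}-\mF_k\to0$, one of these values, $\mF_\infty$, satisfies
\begin{equation}\label{lojk}
|\mF_k-\mF_\infty|\le C|D_k|^{1/\theta}
\end{equation}
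for all large $k$. We discard finitely many initial stages whenever convenient.

For small $\epsilon$ we count the set $I(\epsilon)=\{i:\epsilon\le m_i<2\epsilon\}$. By \eqref{lojk} and Lemma~\ref{lem:basic}, there is $h=C\epsilon^{1/\theta}$ such that $|f_i-\mF_\infty|\le h$ for successful $i\in I(\epsilon)$, and $|R_{i+1}-\mF_\infty|\le h$ for failed $i\in I(\epsilon)$. Call a maximal sequence of consecutive successful stages a \emph{chain}. By the first inequality in \eqref{decrease}, each chain contains at most
\[
M(\epsilon):=1+2h/(\gamma\epsilon^2)=O(\epsilon^{1/\theta-2})
\]
elements of $I(\epsilon)$. If only finitely many stages fail, we may assume that there is just one chain, and the count is complete.

Suppose that infinitely many stages fail. After each failure $R_i$ equals a recent function value, so $r_i:=R_i-\mF_\infty$ decreases to zero. By \eqref{decrease}, at most $M(\epsilon)$ elements of $I(\epsilon)$ satisfy $r_{i+1}\le2h$. These include all its failed elements.

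Now consider a chain that contains some $i\in I(\epsilon)$ with $r_{i+1}>2h$, and let $q$ be the failed stage that follows it. As $r_i$ is decreasing, at most one such chain has $r_{q+1}\le2h$. For each of the others, $f_q\le f_i\le\mF_\infty+h$. Thus \eqref{taylor} and \eqref{length} give, for any fixed $\eta>0$,
\[
2h<r_{q+1}\le h+C\ell_q^2\le h+Cm_{q-1}^{2/(1+\eta)} .
\]
Hence $m_{q-1}^2\ge r_{q+1}^{1+\eta}/C\ge h^\eta r_{q+1}/C$, and \eqref{decrease} gives $r_{q-1}\ge(1+h^\eta/C)\,r_{q+1}$. The indices $q$ of different chains differ by at least two, so there are $O(h^{-\eta}\log(1/h))$ such chains.

Since $\eta$ is arbitrary, in both cases $\#I(\epsilon)=O(\epsilon^{-\beta'})$ for every $\beta'>2-1/\theta$. As $\theta<1$, we can choose $\beta'<\beta<1$. Summing over $\epsilon=2^{-j}$ gives $\sum_im_i^\beta<\infty$. The claim follows from \eqref{length} and Lemma~\ref{lem:basic}.
\end{proof}

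We add two remarks. Firstly, for constant $L$ the bound in (i) is $O(\epsilon^{-2})$, the order known for monotone methods \cite{BAC}. Secondly, the proof of \eqref{sum} uses no upper bound on the stepsizes. It therefore also applies to the safeguard \eqref{oldsafe}, with $\tm=\epsilon_{\min}/\max\|D\|_{\Fr}$. So the new Step 3 alone restores the conclusion of \cite[Theorem~4.1]{JD} in exact arithmetic.

\subsection{Finite termination of backtracking}
We first examine a linear model of the iteration. Let $H$ be a self-adjoint operator on a Euclidean space of dimension $\dim\St$, with $\|H\|\le1/\tm$. It may be singular or indefinite. A \emph{model orbit} is a sequence $(g_j,t_j)_{j\ge0}$ such that $|g_0|=1$ and
\begin{equation}\label{model}
g_{j+1}=(I-t_jH)g_j,\qquad \sigma\tm\le t_j\le\Delta,\qquad t_{j+1}|\ip{g_j}{Hg_j}|\le|g_j|^2 .
\end{equation}
The change of the corresponding quadratic function after $j$ steps is
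\[
q_j=\sum_{i<j}\Big(-t_i|g_i|^2+\frac{t_i^2}2\ip{g_i}{Hg_i}\Big).
\]
Let $\mT_+$ be the span of the eigenvectors of $H$ with positive eigenvalues. The following lemma is proved in Appendix~\ref{app:model}.

\begin{lemma}\label{lem:model}
If a model orbit satisfies $\inf_jq_j>-\infty$, then $g_0\in\mT_+$ and $\lim_jq_j\le-\tm/2$.
\end{lemma}

Let $\delta<1/2$. The admissible data $(H,g_0,t_0,t_1,\dots)$ form a compact set in the product topology. By the lemma, the open sets $\{q_j<-\delta\tm\}$ cover it. Hence there is an integer $L_0$, independent of $\mF$, such that
\begin{equation}\label{L0}
\min_{1\le j\le L_0}q_j<-\delta\tm\quad\text{for every model orbit.}
\end{equation}

\begin{assumption}\label{ass}
The function $\mF$ is $C^2$ near $\St$, $\delta<1/2$, $\tm\le1/K$, and $\tau_k^{(0)}\le\tau_k^{\LBB}$ for $k\ge1$. Moreover, $L(d)\ge L_0$ for all small $d$.
\end{assumption}

The last condition is automatic if $L$ is unbounded, so $L_0$ need not be known. Under this assumption, \eqref{taulow} and Theorem~\ref{thm:global} show that the iterates satisfy
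\begin{equation}\label{admissible}
X_{k+1}=Y(\tau_k;X_k),\qquad 0\ne D_k\to0,\qquad \sigma\tm\le\tau_k\le\min\{\Delta,\max\{\tm,\tau_k^{\LBB}\}\}.
\end{equation}

\begin{lemma}\label{lem:blow}
Let $\mF$, $\delta$ and $\tm$ be as in Assumption~\ref{ass}, and let $\{X_k\}$ be any sequence that satisfies \eqref{admissible} for large $k$.
\begin{enumerate}
\item[(i)] Every infinite set of indices $k$ has a subsequence along which $X_k$ tends to a stationary point $X_*$ and, for each $j\ge0$,
\[
D_{k+j}/|D_k|\to g_j,\qquad \tau_{k+j}\to t_j,\qquad (\mF_{k+j}-\mF_k)/|D_k|^2\to q_j .
\]
Here $(g_j,t_j)$ is a model orbit for the Riemannian Hessian $H$ at $X_*$.
\item[(ii)] For every large $k$ there is $1\le j\le L_0$ with $\mF_{k+j}\le\mF_k-\delta\tm|D_k|^2$.
\end{enumerate}
\end{lemma}
\begin{proof}
By a diagonal argument, we may assume that $X_k$, $D_k/|D_k|$ and every $\tau_{k+j}$ converge. Then $X_{k+j}\to X_*$ for each $j$. The formula for $D$ defines a $C^1$ map near $\St$. Since $D(X_*)=0$, its derivative at $X_*$ agrees on $\mT_{X_*}$ with the self-adjoint operator $H$, and $\|H\|\le K\le1/\tm$. Extend $H$ by zero on the orthogonal complement of $\mT_{X_*}$.

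As $X\to X_*$, the distance from $D=D(X)$ to $\mT_{X_*}$ is $o(|D|)$. Hence, uniformly for $t\in[0,\Delta]$,
\begin{equation}\label{expand}
Y'(t;X)=-D+O(|D|^2),\qquad D(Y(t;X))=(I-tH)D+o(|D|).
\end{equation}
The second relation gives the recursion in \eqref{model}. Integrating $\frac{d}{dt}\mF(Y)=\ip{D(Y)}{Y'}$ gives the limit $q_j$. For $l=k+j$, \eqref{expand} also gives
\begin{equation}\label{secant}
S_l=-\tau_lD_l+o(|D_l|),\qquad Z_l=-\tau_lHD_l+o(|D_l|).
\end{equation}
Thus $1/\tau_{l+1}^{\LBB}=|\ip{D_l}{HD_l}|/|D_l|^2+o(1)$. Together with \eqref{admissible} and $\tm\|H\|\le1$, this yields $\tau_{l+1}|\ip{D_l}{HD_l}|\le(1+o(1))|D_l|^2$. The last condition in \eqref{model} follows, which proves (i).

If (ii) failed for infinitely many $k$, then (i) would give a model orbit that violates \eqref{L0}.
\end{proof}

\begin{theorem}\label{thm:finite}
Under Assumption~\ref{ass}, only finitely many stages of Algorithm~\ref{alg} fail, and $\tau_k=\tau_k^{(1)}$ for all large $k$.
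\end{theorem}
\begin{proof}
We use the notation from the proof of Theorem~\ref{thm:global}. For large $i$ we have $L(d_i)\ge L_0$, so stage $i$ succeeds by Lemma~\ref{lem:blow}(ii). If $\mF_r$ is always infinite, no trial step is rejected. Otherwise each success increases $R_i-f_i\ge0$ by $(f_i-f_{i+1})/2>0$. Hence $R_i-f_i$ is eventually bounded below by a positive constant. On the other hand, for $k$ in stage $i$, \eqref{taylor} gives
\[
\mF(Y(\tau_k^{(1)};X_k))+\delta\tau_k^{(1)}|D_k|^2\le f_i+C\ell_i^2 .
\]
Since $\ell_i\to0$, the first trial step satisfies \eqref{armijo} for all large $k$.
\end{proof}

\section{Rate of convergence}
We now assume that $X_k\to X_*$ and that \eqref{loj} holds at $X_*$ with $\theta=1/2$. For a Morse-Bott function this inequality holds at every stationary point, so by Theorem~\ref{thm:global} both conditions hold for every starting point. Let $H$ be the Riemannian Hessian at $X_*$. We shall see that it has a positive eigenvalue. Denote its smallest and largest \emph{positive} eigenvalues by $a$ and $b$, and put
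\[
\kappa=b/a,\qquad \varrho=\limsup_{k\to\infty}|D_k|^{1/k}.
\]

\begin{theorem}\label{thm:rate}
In this setting, let Assumption~\ref{ass} hold and let $\Delta\ge1/a$.
\begin{enumerate}
\item[(i)] If $\tau_k^{\SBB}\le\tau_k^{(0)}\le\tau_k^{\LBB}$ for all $k\ge1$, then $\varrho\le c_1(\kappa)$.
\item[(ii)] For the ABB stepsize and $\kappa>1$, we have $\varrho<c_1(\kappa)$.
\item[(iii)] For the ABB stepsize and $\kappa\ge10^9$, we have $\varrho\le c_2(\kappa)$. For each such $\kappa$, this bound is attained.
\end{enumerate}
\end{theorem}

The same bounds hold for $\limsup_k\|X_k-X_*\|_{\Fr}^{1/k}$, because $\|X_k-X_*\|_{\Fr}\le C\sum_{j\ge k}|D_j|$.

\subsection{Reduction to a stationary process}
The idea of bounding the BB rate through ergodic measures of the normalized iteration is due to Yang and Yuan \cite{YY}, who used it for a fixed rule on a quadratic. We apply it directly to the nonlinear iterates. Part (i) of the theorem extends their bound. Parts (ii) and (iii) depend on the interaction of the two stepsizes.

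Put $u_k=D_k/|D_k|$. Repeated use of Lemma~\ref{lem:blow}(ii) shows that $\mF_k>\mF(X_*)$ for all large $k$. By \eqref{loj} with $\theta=1/2$,
\[
\mF_{k+j}-\mF_k\ge\mF(X_*)-\mF_k\ge-C|D_k|^2\quad\text{for all }j\ge0 .
\]
So $q_j$ is bounded below on each limiting model orbit. By Lemmas~\ref{lem:model} and \ref{lem:blow}(i), all cluster points of $\{u_k\}$ lie in $\mT_+$. In particular, $\mT_+\ne\{0\}$. For $0\ne u\in\mT_+$, define
\[
\mathsf s(u)=\frac{\ip{u}{Hu}}{|Hu|^2},\qquad \mathsf t(u)=\frac{|u|^2}{\ip{u}{Hu}} .
\]
If $u_k\to u$ along a subsequence, then \eqref{secant} gives $\tau_{k+1}^{\SBB}\to\mathsf s(u)$ and $\tau_{k+1}^{\LBB}\to\mathsf t(u)$. Both limits lie in $[1/b,1/a]\subset[\tm,\Delta]$. Under the hypothesis of (i), Theorem~\ref{thm:finite} therefore gives $\tau_k-\tau_k^{(0)}\to0$.

\begin{lemma}\label{lem:erg}
Under the hypothesis of Theorem~\ref{thm:rate}(i), suppose that $\varrho>0$. Then there are a number $\Lambda\ge\log\varrho$, a nonempty set $\mathcal A$ of positive eigenvalues of $H$, and a stationary random sequence $(U_j,T_j,\pi_j)_{j\ge0}$ with the following properties. Almost surely, $U_j$ is a unit vector, $P_\lambda U_j\ne0$ exactly for $\lambda\in\mathcal A$, the parities $\pi_j$ alternate, and
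\[
U_{j+1}=\frac{(I-T_jH)U_j}{|(I-T_jH)U_j|},\qquad \mathsf s(U_j)\le T_{j+1}\le\mathsf t(U_j).
\]
For the ABB stepsize, $T_{j+1}$ equals $\mathsf s(U_j)$ or $\mathsf t(U_j)$ according as $\pi_{j+1}$ is odd or even. Moreover,
\begin{equation}\label{balance}
\E\log|1-\lambda T_0|=\Lambda\quad\text{for every }\lambda\in\mathcal A .
\end{equation}
\end{lemma}
\begin{proof}
The points $\omega_k=(u_{k+j},\tau_{k+j},(k+j)\bmod2)_{j\ge0}$ lie in a compact metrizable product space. Denote its coordinates by $(U_j,T_j,\pi_j)$. Take a weak limit $\nu$ of the empirical measures of $\omega_0,\dots,\omega_{N-1}$, along a subsequence with $|D_N|^{1/N}\to\varrho$. It is shift invariant and is carried by the cluster points of $\{\omega_k\}$.

Put $\phi_j=\log|(I-T_jH)U_j|$, which is bounded above. For any $\eta>0$, \eqref{expand} gives $|D_{k+1}|/|D_k|\le e^{\phi_0(\omega_k)}+\eta$ for large $k$. Hence $\log\varrho\le\int\log(e^{\phi_0}+\eta)\,d\nu$. Letting $\eta\downarrow0$, we get $\log\varrho\le\int\phi_0\,d\nu$. By the ergodic decomposition \cite{Wa}, some ergodic measure carried by the cluster points has $\Lambda:=\E\phi_0\ge\log\varrho$. Under this measure $\phi_j$ is almost surely finite. The relations for $U_{j+1}$ and $T_{j+1}$ now follow from \eqref{expand} and the discussion before the lemma.

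The event $P_\lambda U_0=0$ implies $P_\lambda U_1=0$, so it has probability zero or one. Let $\mathcal A$ consist of the eigenvalues for which the probability is zero. For $\lambda\in\mathcal A$,
\[
\frac{\log|P_\lambda U_N|-\log|P_\lambda U_0|}{N}=\frac1N\sum_{j<N}\big(\log|1-\lambda T_j|-\phi_j\big).
\]
By stationarity, the left side tends to zero in probability. By Birkhoff's theorem, the right side tends almost surely to $\E\log|1-\lambda T_0|-\Lambda\in[-\infty,\infty)$. This proves \eqref{balance}.
\end{proof}

\subsection{Upper bounds}
We may assume that $\varrho>0$. Let $a'=\min\mathcal A$, $b'=\max\mathcal A$ and $\kappa'=b'/a'\le\kappa$. The bounds on $T_{j+1}$, stationarity and \eqref{balance} show that $1/b'<T_j<1/a'$ almost surely.

\begin{proof}[Proof of Theorem~\ref{thm:rate}(i) and (ii)]
By \eqref{balance} and Jensen's inequality, $e^\Lambda\le1-a'\,\E T_0$ and $e^\Lambda\le b'\,\E T_0-1$. Eliminating $\E T_0$ gives
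\begin{equation}\label{jensen}
\varrho\le e^\Lambda\le c_1(\kappa')\le c_1(\kappa).
\end{equation}
If equality holds throughout, then $a'=a$, $b'=b$ and $T_j=2/(a+b)$ almost surely. By \eqref{balance}, $|1-\lambda T_j|$ is then the same for all $\lambda\in\mathcal A$, so $|P_\lambda U_j|$ does not depend on $j$. For the ABB stepsize, this forces $\mathsf s(U_0)=\mathsf t(U_0)$. By the Cauchy-Schwarz inequality $U_0$ is an eigenvector, which contradicts $a,b\in\mathcal A$ and $a<b$.
\end{proof}

\begin{proof}[Proof of the bound in Theorem~\ref{thm:rate}(iii)]
If $\kappa'\le\kappa/3$, then \eqref{jensen} gives $\varrho\le(\kappa-3)/(\kappa+3)\le c_2(\kappa)$. Otherwise it suffices to prove $e^\Lambda\le c_2(\kappa')$, since $c_2$ is increasing. Rescale $H$ and the $T_j$ so that $b'=1$, and write $a$ for $a'$. Then $a<3\cdot10^{-9}$. Suppose, for a contradiction, that
\begin{equation}\label{contra}
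2\Lambda>\log c,\qquad c:=c_2(1/a)^2=\frac{(1-a)^2}{1+6a+a^2}.
\end{equation}

Firstly, we show that $\mathcal A$ has a gap. By \eqref{jensen} and \eqref{contra}, $0<-\Lambda<4.001a$. As $\Lambda=\E\log(1-aT_0)\le-a\,\E T_0$, it follows that $\E T_0<4.001$. We claim that
\begin{equation}\label{gapineq}
\frac1\lambda\log|1-\lambda\tau|+\frac25\log(\tau-1)-\frac35\tau\le-2.46\qquad(0<\lambda\le\tfrac13,\ \tau>1).
\end{equation}
If $\lambda\tau\le1$, the first term is at most $-\tau$. The resulting upper bound is largest at $\tau=5/4$, where it equals $-2-\frac25\log4<-2.55$. If $\lambda\tau>1$, we use the tangent inequality
\[
\log(x-1)\le\tfrac59x-\big(\tfrac{14}9-\log\tfrac95\big)\le\tfrac59x-0.967 .
\]
It bounds the first term by $\frac59\tau-2.9$. The resulting upper bound is largest at $\tau=10$, where it equals $\frac25\log9-\frac49-2.9<-2.46$. This proves \eqref{gapineq}.

For $\lambda\in\mathcal A$ with $\lambda\le1/3$, taking expectations in \eqref{gapineq} gives $\Lambda/\lambda<-0.05$, and so $\lambda<100a$. Thus, if $\mu$ is the least element of $\mathcal A$ above $1/3$,
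\begin{equation}\label{gap}
\mathcal A\subset[a,100a]\cup[\mu,1].
\end{equation}

Secondly, we show that a large short step must be adjacent to a very large long step. Suppose that $T_{j+1}=\mathsf s(U_j)>1.1/\mu$ and $T_j<50$. Put $h=\sum_{\lambda\ge\mu}\lambda|P_\lambda U_j|^2$. By \eqref{gap},
\[
1.1h\le T_{j+1}|HU_j|^2=\ip{U_j}{HU_j}\le100a+h,
\]
so $\ip{U_j}{HU_j}\le1100a$. For $g=(I-T_jH)U_j$ we obtain
\[
\ip{g}{Hg}\le50^2\cdot1100a<0.01,\qquad |g|\ge\ip{g}{U_j}\ge1-50\cdot1100a>0.99 .
\]
Hence the next long step satisfies $T_{j+2}=\mathsf t(g)>50$. Let $s$ and $t$ have the laws of $T_0$ conditional on odd and on even $\pi_0$, respectively. By stationarity,
\begin{equation}\label{charge}
\Prob(\mu s>1.1)\le2\,\Prob(t\ge50).
\end{equation}

Thirdly, we combine the identities \eqref{balance} for $\lambda=a$, $\mu$ and $1$. Define the Chebyshev stepsizes $s_*<t_*$ and numbers $y,z$ by
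\[
\frac1{s_*},\ \frac1{t_*}=\frac{1+a}2\pm\frac{1-a}{2\sqrt2},\qquad y=\frac{1+a}2\,t_*-1,\qquad z=1-\frac{1+a}2\,s_* .
\]
The polynomial $(1-s_*\lambda)(1-t_*\lambda)$ equals $c$ at $a$ and at $1$, and it has the minimum value $-c$ at $(1+a)/2$. Therefore $yz=c$ and $t_*/y=s_*/z$. Let $B_1,B_2$ solve
\begin{equation}\label{weights}
\frac{B_1}{s_*-1}-\frac{B_2}{z}=\frac1{1-as_*},\qquad \frac{B_1}{t_*-1}+\frac{B_2}{y}=\frac1{1-at_*}.
\end{equation}
At $a=0$ we have $s_*=4-2\sqrt2$, $t_*=4+2\sqrt2$, $y=\sqrt2+1$, $z=\sqrt2-1$, $B_1=1$ and $B_2=2$. For $a<3\cdot10^{-9}$, each of these numbers changes by less than $10^{-5}$. On $(1,1/a)$ define
\[
\Psi(\tau)=\frac1a\log(1-a\tau)+B_1\log(\tau-1)+\frac{B_2}\mu\log|1-\mu\tau| .
\]
With $B=1/a+B_1+B_2/\mu$, \eqref{balance} gives $\E\Psi(s)+\E\Psi(t)=2B\Lambda$. We shall use the bounds
\begin{align}
\log|1-x|&\le\log y-1+(x-1)/y&&(x\ge1/3),\label{tan1}\\
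\log|1-x|&\le\log z-1+(1-x)/z&&(x\le1.1).\label{tan2}
\end{align}
These are tangent inequalities for $x>1$ and for $x<1$, respectively. On the remaining intervals, monotonicity reduces them to $x=1/3$ and $x=1.1$. There the two sides are separated by $-0.4$ and by $-2.2$, respectively.

Bound the first two terms of $\Psi$ by their tangents at $t_*$, and the third by \eqref{tan1}. The slopes add up to zero by \eqref{weights}. The same happens with $s_*$ and \eqref{tan2}. Hence $\Psi(\tau)\le M_t$ for all $\tau$, and $\Psi(\tau)\le M_s$ whenever $\mu\tau\le1.1$, where
\begin{align*}
M_t&=\frac1a\log(1-at_*)+B_1\log(t_*-1)+\frac{B_2}\mu\Big(\log y-1+\frac{\mu t_*-1}{y}\Big),\\
M_s&=\frac1a\log(1-as_*)+B_1\log(s_*-1)+\frac{B_2}\mu\Big(\log z-1+\frac{1-\mu s_*}{z}\Big).
\end{align*}
Since $t_*/y=s_*/z$, the sum $(\mu t_*-1)/y+(1-\mu s_*)/z$ does not depend on $\mu$. It equals $2$ at $\mu=(1+a)/2$. Consequently,
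\[
M_s+M_t=B\log c\in(-8.01,-7.99).
\]
Substitution gives $M_t=0.591-1.066/\mu$ with an error below $0.01$. So $-3<M_t<-0.4$ and $M_s>-8$. It follows that $\Psi\le M_s+8$ everywhere. For $\tau\ge50$ we also have $\Psi(\tau)\le-\tau+7.1\log\tau<-22<M_t-16$. Therefore, by \eqref{charge},
\[
2B\Lambda\le M_s+8\,\Prob(\mu s>1.1)+M_t-16\,\Prob(t\ge50)\le B\log c .
\]
This contradicts \eqref{contra}.
\end{proof}

\subsection{Sharpness}
The next proposition completes the proof of Theorem~\ref{thm:rate}. It applies, for instance, to $\mF(x)=\frac12\big(ax_2^2+\frac{a+b}2x_3^2+bx_4^2\big)$ on $\mathcal S_{4,1}$ at $X_*=(1,0,0,0)^{\T}$.

\begin{proposition}\label{prop:sharp}
Let $\mF$ be $C^\infty$, and let $X_*$ be a stationary point whose Hessian $H$ is positive definite with extreme eigenvalues $a$ and $b$. Suppose that $(a+b)/2$ is also an eigenvalue and that $\kappa>(1+\sqrt2)^8$. Let the parameters satisfy Assumption~\ref{ass} and $\Delta\ge1/a$. Then, for some $X_0$ and $\tau_0^{(0)}$, Algorithm~\ref{alg} with the ABB stepsize satisfies $X_k\to X_*$ and $|D_k|^{1/k}\to c_2(\kappa)$.
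\end{proposition}
\begin{proof}
Put $(\lambda_1,\lambda_2,\lambda_3)=(a,\frac{a+b}2,b)$, $v=1+\sqrt2$, $c=c_2(\kappa)^2$ and $1/s_*,1/t_*=\lambda_2\pm\frac{b-a}{2\sqrt2}$. Choose $g_0$ in the sum of these three eigenspaces, with squared components
\[
m_3=1,\qquad m_2=\frac{b/v-av^7}{\lambda_2+av^4}>0,\qquad m_1=v^3(m_2+v^3).
\]
The vectors $(1-s_*\lambda_i)_i$ and $(1-t_*\lambda_i)_i$ are multiples of $(v,1,-1/v)$ and $(1/v,-1,-v)$. Hence
\[
\sum_im_i\lambda_i(1-s_*\lambda_i)=0,\qquad\sum_im_i(1-t_*\lambda_i)^3=0 .
\]
These identities say that $\mathsf s(g_0)=s_*$ and $\mathsf t((I-t_*H)g_0)=t_*$. Also, $(1-s_*\lambda_i)(1-t_*\lambda_i)=\pm c$. So the linear ABB iteration with first step $t_*$ uses the steps $t_*,s_*,t_*,s_*,\dots$, and $g_4=c^2g_0$.

To transfer this orbit to $\St$, take a smooth local parametrization $\chi:\mT_{X_*}\to\St$ with $\chi(0)=X_*$ and $\chi'(0)=I$. Write the state $(X,\tau)$ as $\zeta=(r,w,\tau)$, where $X=\chi(rw)$ and $|w|=1$. With $X^+=Y(\tau;X)$, the quotients
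\[
\chi^{-1}(X^+)/r,\qquad (X^+-X)/r,\qquad (D(X^+)-D(X))/r
\]
extend smoothly across $r=0$, with the values $(I-\tau H)w$, $-\tau Hw$ and $-\tau H^2w$. Four ABB steps without safeguards therefore define a smooth map $\Phi$ near its fixed point $\zeta_*=(0,H^{-1}g_0/|H^{-1}g_0|,t_*)$. The $r$-component of $\Phi$ has the form $rA(\zeta)$, with $A(\zeta_*)=c^2$. Thus $dr$ is a left eigenvector of $M=\Phi'(\zeta_*)$ for the eigenvalue $c^2$. So some generalized eigenvector $\xi$ for $c^2$ has $r$-component $1$.

We now use the sequence space construction of the stable manifold \cite{Ir}. Choose $\vartheta\in(c^2,1)$ that is not the modulus of an eigenvalue of $M$, and consider sequences $(e_j)_{j\ge0}$ with finite norm $\sup_j\vartheta^{-j}|e_j|$. In local coordinates, the map $(e_j)\mapsto(\zeta_*+e_{j+1}-\Phi(\zeta_*+e_j))$ is $C^1$ near zero on this space. Its derivative $(e_j)\mapsto(e_{j+1}-Me_j)$ is onto: one solves forwards on the spectral subspace $|\lambda|<\vartheta$ and backwards on the complementary one. Its kernel is finite dimensional and contains $(M^j\xi)$. The implicit function theorem gives orbits of $\Phi$ with $(e_j)=\epsilon(M^j\xi)+o(\epsilon)$.

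For small $\epsilon>0$, such an orbit has $r>0$ and tends to $\zeta_*$. It yields an ABB sequence on $\St$ with $r_{4j+4}/r_{4j}\to c^2$, and hence $|D_k|^{1/k}\to c_2(\kappa)$. Its stepsizes approach $s_*,t_*\in(\tm,\Delta)$, so it satisfies \eqref{admissible} for large $k$. Delete a large even number of initial terms. Then the safeguard is inactive, and every stage succeeds by Lemma~\ref{lem:blow}(ii). So $\mF_r$ remains infinite, and Algorithm~\ref{alg} generates this sequence.
\end{proof}

Some lower bound on $\kappa$ is needed in Theorem~\ref{thm:rate}(iii). Let $H$ have the eigenvalues $1$ and $\kappa$. Take $|P_\kappa g_0|^2=\kappa^{-3/4}|P_1g_0|^2$ and the first step $(1+\kappa^{-1/4})/(1+\kappa^{3/4})$. The linear ABB steps then have period two, and
\[
g_2=\frac{(\kappa-1)^2}{(1+\kappa^{3/4})(1+\kappa^{5/4})}\,g_0 .
\]
This multiplier exceeds $c_2(\kappa)^2$ for $1<\kappa<(1+\sqrt2)^8\approx1154$. The preceding proof transfers this orbit to $\St$ as well.

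\section{Conclusion}
The convergence theorem for the AFBB method depends on finite precision in an essential way. With a modified line search, it holds in exact arithmetic and extends to the whole gradient sequence and, under the {\L}ojasiewicz inequality, to the iterates. For $C^2$ objectives and suitable parameters, backtracking eventually stops, so the rate is that of the BB stepsize itself. On very ill-conditioned problems, the alternating stepsize is about twice as fast in the worst case as either of its two constituents.

The exact worst-case factor of the alternating stepsize for $\kappa<10^9$ remains open. Our results are theoretical, and we have not compared the two line searches numerically.

\appendix
\section{Proof of Proposition~\ref{prop:fail}}\label{app:fail}
Write $X=(\cos\alpha,\sin\alpha)^{\T}$, $f(\alpha)=\mF(X)$ and $g=-f'$. For $p=1$, the field $D$ does not depend on $\rho$, and $\|D\|_{\Fr}=|g|$. Put $g_k=g(\alpha_k)$ and $x_k=\tau_kg_k/2$. The update is the rotation $\alpha_{k+1}=\alpha_k+2\arctan x_k$. For positive $g_{k-1}$ and $g_k$, a direct calculation with the Frobenius product gives, with $x=x_{k-1}$,
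\[
\|S_{k-1}\|_{\Fr}^2=\frac{4x^2}{1+x^2},\quad |\ip{S_{k-1}}{Z_{k-1}}|=\frac{2x|g_k-g_{k-1}|}{1+x^2},\quad \|Z_{k-1}\|_{\Fr}^2=\frac{(g_k-g_{k-1})^2+x^2(g_k+g_{k-1})^2}{1+x^2}.
\]
So the ABB iteration without safeguards is
\begin{equation}\label{circle}
x_k=\frac{x_{k-1}g_k}{|g_k-g_{k-1}|}\quad(k\text{ even}),\qquad
x_k=\frac{x_{k-1}g_k|g_k-g_{k-1}|}{(g_k-g_{k-1})^2+x_{k-1}^2(g_k+g_{k-1})^2}\quad(k\text{ odd}).
\end{equation}

We first construct a cycle. The subscripts $e$ and $o$ refer to even and odd indices. For $\frac{3-\sqrt5}2<\beta<\frac12$, \eqref{circle} is satisfied by
\[
g_e=1,\qquad g_o=\beta,\qquad x_e=\frac{\sqrt{\beta-(1-\beta)^2}}{1+\beta},\qquad x_o=(1-\beta)x_e .
\]
Let $\varphi_e=2\arctan x_e$ and $\varphi_o=2\arctan x_o$. At the two ends of the interval for $\beta$, the sum $\varphi_e+\varphi_o$ tends to $0$ and to $2\arctan\frac13+2\arctan\frac16>\pi/4$. Fix $\beta$ with $\varphi_e+\varphi_o=\pi/4$. By Hermite interpolation, for any real $p_e,p_o$ there is a trigonometric polynomial $f$ in $8\alpha$ with
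\[
f(0)=f(\varphi_e)=0,\qquad g(0)=1,\qquad g(\varphi_e)=\beta,\qquad g'(0)=p_e,\qquad g'(\varphi_e)=\beta p_o .
\]
It is the restriction of a polynomial $\mF$ to the circle. Modulo $\pi/4$, the two-step map on $(\alpha,\log x)$ is smooth near its fixed point $(0,\log x_e)$.

Next we choose $p_e$ and $p_o$. Let $\xi_k$ and $\eta_k$ be the variations of $\alpha_k$ and $\log x_k$, and put $s_e=\sin\varphi_e$, $s_o=\sin\varphi_o$. The linearized two-step map is
\begin{align*}
\xi_1&=\xi_0+s_e\eta_0,&\eta_1&=A_0\eta_0+A_1(p_o\xi_1-p_e\xi_0),\\
\xi_2&=\xi_1+s_o\eta_1,&\eta_2&=\eta_1-A_2(p_e\xi_2-p_o\xi_1),
\end{align*}
where
\[
A_0=\frac{2(1-\beta)^2}\beta-1,\qquad A_1=1-\frac\beta{1-\beta}+2(1-\beta)-2x_e^2(1+\beta),\qquad A_2=\frac\beta{1-\beta}.
\]
These three numbers are positive, because $\beta<1/2$ and $x_e^2(1+\beta)^2<1/4$. For a parameter $r$, choose
\[
p_o=\frac1{A_2s_o},\qquad p_e=\frac1{A_2}\Big(\frac1{s_o}-\frac{r-1}{s_e}\Big).
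\]
Then $\eta_2=(r-1)\xi_2/s_e$ identically, so the linearized map has rank at most one. For $(\xi_0,\eta_0)=(1,(r-1)/s_e)$ we find
\[
\xi_1=r,\qquad \xi_2=\lambda:=r+(r-1)N,\qquad N=A_0\frac{s_o}{s_e}+\frac{A_1}{A_2}\Big(1+\frac{s_o}{s_e}\Big)>0 .
\]
Thus this vector is an eigenvector for $\lambda$. Take $r$ slightly larger than $N/(1+N)$, so that $0<\lambda<\beta r<1$. The other eigenvalue is $0$.

Let $(w_1,w_2)$ be coordinates along the two eigenvectors. In them, the two-step map is $(\lambda w_1,0)+O(|w|^2)$. Choose $\epsilon'>0$ small and then $\epsilon>0$ small. The open set $\{-\epsilon<w_1<0,\ |w_2|<\epsilon'|w_1|\}$ is mapped into itself, and its orbits tend to the fixed point. On this set, $(\mF_0,\mF_1,\mF_2)/|w_1|$ is as close as we wish to $(1,\beta r,\lambda)$. Hence $\{\mF_k\}$ decreases strictly along these orbits, while $g_k$ stays near $1$ or near $\beta>0.38$.

Finally, $\pi/8<\varphi_e<\pi/4$, so all $\tau_k$ and $\tau_k\|D_k\|_{\Fr}$ lie in $(0.1,3)$. The safeguard \eqref{oldsafe} is therefore inactive. Every iterate gives a new best value, so $\mF_r=+\infty$ throughout. The AFBB method thus generates exactly these orbits.\qed

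\section{Proof of Lemma~\ref{lem:model}}\label{app:model}
Put $x_j(\lambda)=|P_\lambda g_j|$, with $x_j(0)=0$ if $H$ is invertible. Then $x_{j+1}(\lambda)=|1-t_j\lambda|\,x_j(\lambda)$ and
\begin{equation}\label{qformula}
q_j=\sum_{\lambda\ne0}\frac{x_j(\lambda)^2-x_0(\lambda)^2}{2\lambda}-x_0(0)^2\sum_{i<j}t_i .
\end{equation}

We first exclude negative eigenvalues. Suppose that the least eigenvalue present in $g_0$ is $-\nu<0$. Then $z_j=x_j(-\nu)$ tends to infinity. We show that $x_j(\lambda)=o(z_j)$ for each $\lambda>-\nu$, by induction on the eigenvalues in increasing order. It suffices to prove
\begin{equation}\label{ratio}
\limsup_{j\to\infty}\frac{|1-t_j\lambda|}{1+t_j\nu}<1 .
\end{equation}
For $-\nu<\lambda\le\nu$, this follows from $t_j\in[\sigma\tm,\Delta]$. Let $\lambda>\nu$. Since $q_j$ is bounded below, \eqref{qformula} and the induction hypothesis give
\[
\sum_{\lambda'\ge\lambda}\frac{x_j(\lambda')^2}{\lambda'}\ge(1-o(1))\frac{z_j^2}\nu .
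\]
For $\lambda'\ge\lambda$ we have $\lambda'-\lambda+\nu\ge\nu\lambda/\lambda'$. Therefore
\[
\ip{g_j}{Hg_j}-(\lambda-\nu)|g_j|^2=\sum_{\lambda'\ge\lambda}(\lambda'-\lambda+\nu)x_j(\lambda')^2-\lambda z_j^2+o(z_j^2)\ge-o(z_j^2).
\]
As $z_j\le|g_j|$, \eqref{model} yields $t_{j+1}(\lambda-\nu)\le1+o(1)$. Thus $t_j\lambda-1\le t_j\nu+o(1)$, which implies \eqref{ratio}. The induction is complete. Now \eqref{qformula} gives $q_j\le-z_j^2/(2\nu)+o(z_j^2)\to-\infty$, a contradiction.

So only nonnegative eigenvalues are present in $g_0$. The rest of the proof adapts the induction of Raydan \cite{Ra}. Fix an eigenvalue $\lambda>0$, and suppose that $\sum_{\lambda'<\lambda}x_j(\lambda')^2\le\beta^2$ for all large $j$, where $\beta>0$. If $x_j(\lambda)\ge2\beta$ for such a $j$, then $\ip{g_j}{Hg_j}\ge\frac23\lambda|g_j|^2$, and so $t_{j+1}\lambda\le3/2$. Put $\vartheta=\max\{1/2,\,1-\sigma\tm\lambda\}<1$ and $A=1+\Delta/\tm$. Since $x_{j+1}(\lambda)\le Ax_j(\lambda)$ always holds, we obtain
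\[
x_{j+2}(\lambda)\le\max\{\vartheta\,x_{j+1}(\lambda),\ 2A^2\beta\}\quad\text{for all large }j .
\]
Hence $\limsup_jx_j(\lambda)\le2A^2\beta$. The kernel component of $g_j$ is constant, so induction over the positive eigenvalues gives $\limsup_j|g_j|\le Cx_0(0)$.

In particular, $\{g_j\}$ is bounded. Then \eqref{qformula} and $\sum_it_i=\infty$ force $x_0(0)=0$. Thus $g_0\in\mT_+$ and $g_j\to0$. Finally,
\[
\lim_{j\to\infty}q_j=-\sum_{\lambda>0}\frac{x_0(\lambda)^2}{2\lambda}\le-\frac{\tm}2,
\]
because $|g_0|=1$ and $\|H\|\le1/\tm$.\qed

\end{document}
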